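# A Short Convergence Proof for the Event Triggered Barrier Method in Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the theorem of Meng and Chen on their discrete time broadcasting algorithm for network utility maximization (NUM). The theorem states that the source rates converge to the minimizer of the barrier objective. It assumes fixed barrier parameters, twice differentiable, increasing and strictly concave utilities, and step lengths $0<\gamma_i<(2-\varepsilon_i)/M$. Here $\varepsilon_i\in(0,2)$ is a trigger parameter and $M$ bounds the Hessian on the initial sublevel set. Our proof rests on one observation: at each step, either a source hears from a link and its squared state is bounded by a multiple of the decrease in the objective, or it hears nothing and its state contracts. A telescoping sum then gives convergence. The same observation yields a linear rate under the same assumptions.

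## I. INTRODUCTION

In a NUM problem, sources choose transmission rates over shared links so as to maximize their total utility. Distributed gradient methods solve the problem by exchanging messages between sources and links at every iteration. Event triggered methods save messages by letting each agent stay silent until a local test fails. Wan and Lemmon developed event triggered barrier and augmented Lagrangian algorithms for NUM in continuous time [3], [4]. Meng and Chen [1] gave a discrete time barrier algorithm in which each source has its own step length; see also [2]. Their main result, [1, Theorem 1], is the convergence of this algorithm under broadcast communication. We know of no independent proof of it.

The proof in [1] bounds the one-step change of the objective by Young's inequality, a sum of squares inequality, two interchanges of summation and an added and subtracted term. It then asserts that the change vanishes only at the minimizer and infers asymptotic stability. Two points are left open. First, the Hessian bound is applied at the next iterate before that iterate is known to lie in the sublevel set. Second, the assertion about vanishing change does not follow from the inequalities used. Section VI shows that those inequalities admit a periodic sequence with constant objective. For the same reason, a result on inexact gradient methods that sees only the size of the error, such as [7, Theorem 4.2], cannot cover the whole range of step lengths.

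The contributions of this paper are:

- a proof of [1, Theorem 1], with its thresholds and step lengths unchanged, which uses one completed square, Taylor's formula and a scalar recursion, and which settles both points above;
- a linear convergence rate under the same assumptions;
- an example showing that the trigger inequalities alone do not force convergence.

The descent estimate (14) below is in substance that of [1], obtained here in one step. The argument that keeps the iterates in the sublevel set is a standard device for descent methods. Combining the objective gap with a quantity that contracts is familiar from the analysis of error feedback and lazy aggregation [6], where that quantity is the gradient error. What we add is the alternative in Step 2 of the proof, in which the source state contracts while the links are silent. It replaces the analysis of the equality case and all appeal to stability theory. The point-to-point protocol of [1, Theorem 2] is a different algorithm and is not treated here.

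*Notation:* $\|\cdot\|$ is the Euclidean norm, and $|\mathcal X|$ is the cardinality of a finite set $\mathcal X$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite.

## II. MATHEMATICAL BACKGROUND

We use two textbook consequences of Taylor's formula with Lagrange remainder [5, Section 9.1.2]. Let $f$ be twice differentiable. If $\nabla^2 f\preceq MI$ on the segment from $x$ to $x+d$, then

$$f(x+d)\le f(x)+\nabla f(x)^Td+\frac M2\|d\|^2. \tag{1}$$

If $\nabla^2 f\succeq mI$, with $m>0$, on a convex set containing $x$ and a stationary point $x^*$, then

$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2m}\|\nabla f(x)\|^2. \tag{2}$$

## III. PROBLEM FORMULATION

The network has sources $i=1,\dots,S$ and links $j=1,\dots,L$. Source $i$ uses a nonempty set $\mathcal L_i$ of links. Link $j$ has capacity $c_j>0$ and carries a nonempty set $\mathcal S_j$ of sources. Let $r_j$ be the indicator vector of $\mathcal S_j$. The NUM problem is

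$$\text{maximize }\sum_i U_i(s_i)\quad\text{subject to } s_i\ge0,\ \ r_j^Ts\le c_j\ \text{ for all } i,j, \tag{3}$$

where each $U_i$ is twice differentiable, strictly increasing and strictly concave on $(0,\infty)$.

Fix barrier parameters $\mu_i,\lambda_j>0$ and put $h_i(x)=U_i(x)+\mu_i^{-1}\log x$. The barrier objective is

$$f(s)=-\sum_i h_i(s_i)-\sum_j\lambda_j^{-1}\log(c_j-r_j^Ts), \tag{4}$$

defined on the bounded open set $D$ of strictly feasible rates. It is strictly convex and tends to $+\infty$ at the boundary of $D$, so it has a unique minimizer $s^*$. For a starting point $s(0)\in D$, the sublevel set

$$A=\{s\in D: f(s)\le f(s(0))\}$$

is compact and convex, and $f=f(s(0))$ on its boundary.

As in [1], let $M$ be any constant with $\nabla^2f\preceq MI$ on $A$. Such a constant exists, for instance, when the $U_i''$ are continuous. The Hessian of $f$ is $\operatorname{diag}(-h_i''(s_i))$ plus a positive semidefinite matrix, and $-h_i''(s_i)\ge 1/(\mu_is_i^2)$. Hence, with $m=(\max_i\mu_i)^{-1}(\max_jc_j)^{-2}$,

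$$m\le-h_i''(s_i)\le M\quad\text{and}\quad\nabla^2f(s)\succeq mI\qquad\text{for } s\in A. \tag{5}$$

## IV. CONVERGENCE ANALYSIS OF THE BROADCASTING ALGORITHM

### A. The Protocol

The states of link $j$ and source $i$ are

$$\alpha_j=\frac1{\lambda_j(c_j-r_j^Ts)},\qquad z_i=h_i'(s_i)-\sum_{j\in\mathcal L_i}\hat\alpha_j, \tag{6}$$

where a hat marks the value most recently broadcast. In terms of the link errors $e_j=\alpha_j-\hat\alpha_j$,

$$\nabla_if(s)=-z_i+\sum_{j\in\mathcal L_i}e_j. \tag{7}$$

Source $i$ has parameters $\rho_i\in(0,1)$ and $\varepsilon_i\in(0,2)$, and a step length $\gamma_i$. Write

$$b_i=\frac{\gamma_i}{|\mathcal L_i|}\Big(1-\frac{\varepsilon_i}2-\frac{M\gamma_i}2\Big),\qquad w_j=\sum_{i\in\mathcal S_j}\frac{\gamma_i|\mathcal L_i|}{2\varepsilon_i}.$$

The event conditions (5) and (6) of [1] then read

$$\rho_i\hat z_i^2\le z_i^2, \tag{8}$$

$$w_je_j^2\le\sum_{i\in\mathcal S_j}\rho_ib_i\hat z_i^2. \tag{9}$$

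A source that finds (8) violated broadcasts and sets $\hat z_i=z_i$. A link that finds (9) violated broadcasts and sets $\hat\alpha_j=\alpha_j$. As in [1], broadcasts are instantaneous, so (8) and (9) hold when the rates are updated by

$$s_i(k+1)=s_i(k)+\gamma_iz_i(k). \tag{10}$$

All quantities at time $k$ are read after the broadcasts of that step. When all $b_i>0$, as they will be below, each step has finitely many broadcasts: a link sends at most once, and a source sends at most once while the values $\hat\alpha_j$ stay fixed. Since a link either broadcasts or stays silent, for every $j$ and $k\ge1$,

$$e_j(k)=0\quad\text{or}\quad\hat\alpha_j(k)=\hat\alpha_j(k-1). \tag{11}$$

### B. Convergence

**Theorem 1** (Meng and Chen [1]): *In the setting of Section III, let the rates follow the protocol above, with*

$$0<\gamma_i<\frac{2-\varepsilon_i}{M}\quad\text{for all } i. \tag{12}$$

*Then $s(k)\in A$ for all $k$, and $s(k)\to s^*$.*

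*Proof.* By (12), $b_i>0$. By (8) and (9), each link has a nonnegative surplus

$$g_j=\sum_{i\in\mathcal S_j}b_iz_i^2-w_je_j^2\ \ge0. \tag{13}$$

Let $G=\sum_jg_j$.

*Step 1: the objective falls by at least $G$.* Suppose $s=s(k)\in A$, and let $d_i=\gamma_iz_i$. Using (7) and completing one square for each source and each link on its route, we get

$$\nabla f(s)^Td+\frac M2\|d\|^2=-G-\sum_i\sum_{j\in\mathcal L_i}\frac{\gamma_i\,(\varepsilon_iz_i-|\mathcal L_i|e_j)^2}{2\varepsilon_i|\mathcal L_i|}\ \le-G. \tag{14}$$

Indeed, both sides of the equality are the sum over these pairs $(i,j)$ of $\gamma_iz_ie_j-\gamma_i(1-M\gamma_i/2)z_i^2/|\mathcal L_i|$.

If $d\ne0$, then $d$ is a descent direction by (14). The ray $s+td$ therefore leaves $A$ at some $t=T>0$, where $f(s+Td)=f(s(0))\ge f(s)$. By (1) and (14),

$$0\le T\,\nabla f(s)^Td+\frac M2T^2\|d\|^2\le\frac M2\,T(T-1)\|d\|^2,$$

so $T\ge1$. Thus $s+d\in A$, which is also true if $d=0$. By induction all iterates lie in $A$, and (1) and (14) give

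$$G(k)\le f(s(k))-f(s(k+1)). \tag{15}$$

*Step 2: each source state contracts or is bounded by $G$.* Fix a source $i$ and a time $k\ge1$. If $e_j(k)=0$ for some $j\in\mathcal L_i$, then (13) gives

$$b_iz_i(k)^2\le g_j(k)\le G(k).$$

Otherwise, by (11), no $\hat\alpha_j$ on the route of $i$ has changed. Then (6), (10) and the mean value theorem give

$$z_i(k)=\big(1+\gamma_ih_i''(\xi)\big)\,z_i(k-1)$$

for some $\xi$ between $s_i(k-1)$ and $s_i(k)$. By (5) and the convexity of $A$, the factor lies in $[1-\gamma_iM,\,1-\gamma_im]$, and by (12) this interval is contained in $(-1,1)$. So its square is at most a constant $q<1$, independent of $i$ and $k$. In both cases,

$$z_i(k)^2\le q\,z_i(k-1)^2+G(k)/b_i. \tag{16}$$

*Step 3: summation.* Sum (16) over $k=1,\dots,K$ and telescope with (15):

$$(1-q)\sum_{k=1}^Kz_i(k)^2\le z_i(0)^2+\frac{f(s(0))-f(s^*)}{b_i}.$$

The right side does not depend on $K$, so $z(k)\to0$. Then $e(k)\to0$ by (13), $\nabla f(s(k))\to0$ by (7), and $s(k)\to s^*$ by (2). ∎

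*Remark 1:* The proof uses the communication logic only through (13) and (11). It therefore remains valid if agents also broadcast at other times, provided that (8) and (9) hold at each update.

### C. Rate of Convergence

**Corollary 1:** *Under the assumptions of Theorem 1, there are constants $B\ge0$ and $\theta\in(0,1)$ such that $\|s(k)-s^*\|^2\le B\theta^k$ for all $k$.*

*Proof.* Let $Z=\sum_ib_iz_i^2$ and $V(k)=f(s(k))-f(s^*)$. Every source in the first case of Step 2 belongs to some $\mathcal S_j$ with $e_j(k)=0$. By (13), these sources together contribute at most $G(k)$ to $Z(k)$. The other source states contract, so $Z(k)\le qZ(k-1)+G(k)$. By (15), the quantity $W(k)=Z(k)+V(k+1)$ satisfies

$$W(k)\le W(k-1)-(1-q)Z(k-1).$$

By (2), (7) and (13), there is a constant $C>0$ with $V(k+1)\le V(k)\le CZ(k)$. Hence $W\le(1+C)Z$, and so $W(k)\le\theta W(k-1)$ with $\theta=1-(1-q)/(1+C)$. Finally, (2) gives $\frac m2\|s(k+1)-s^*\|^2\le W(k)$. ∎

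## V. APPLICATION TO THE NUM ALGORITHM

The full algorithm of [1, Section V] raises the barrier parameters in stages. Call a *stage* an interval of time on which $\lambda$ and $\mu$ are constant. The constant $M$ depends on the stage. The following is the accuracy statement of [1, Theorem 3], with that dependence and the end of the parameter updates written out as hypotheses.

**Corollary 2:** *Let $\delta>0$. Suppose that there are finitely many stages, that the assumptions of Theorem 1 hold in each, and that $\mu_i\ge2S/\delta$ and $\lambda_j\ge2L/\delta$ in the last. Then all iterates are strictly feasible, and they converge to a $\delta$-suboptimal solution of (3).*

*Proof.* Theorem 1 gives strict feasibility in each stage and convergence to the minimizer $s^*$ of the last. Let $\alpha_j^*$ be the link states at $s^*$. Since $\nabla f(s^*)=0$, we have $U_i'(s_i^*)=\sum_{j\in\mathcal L_i}\alpha_j^*-1/(\mu_is_i^*)$. For any feasible $s$, concavity gives the usual central path bound [5, Section 11.2]:

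$$\sum_i\big(U_i(s_i)-U_i(s_i^*)\big)\le\sum_j\alpha_j^*\,r_j^T(s-s^*)+\sum_i\frac{s_i^*-s_i}{\mu_is_i^*}\le\sum_j\frac1{\lambda_j}+\sum_i\frac1{\mu_i}\le\delta.\qquad∎$$

## VI. AN EXAMPLE

We show that (8)–(10) and (12) do not imply convergence without the hold property (11). Take one source and one link, with $c=4$ and $\lambda=\mu=1$. On $J=[2.9,3.1]$, let

$$U(x)=-\log x-\log(4-x)-(x-3)^2.$$

On $J$ we have $U''=x^{-2}+(4-x)^{-2}-2<0$ and $U'\ge U'(3.1)>0$. Continue $U'$ beyond each endpoint by the exponential with matching value and slope. This gives a twice continuously differentiable, strictly increasing and strictly concave utility.

Now $f(x)=(x-3)^2$ on $J$. For $s(0)=3.1$ we have $A=J$ and may take $M=2$. The choice $\varepsilon=\gamma=1/2$ satisfies (12) and gives $b=1/8$ and $w=1/2$. With $y_k=(-1)^k/10$, set

$$s(k)=3+y_k,\qquad e(k)=-2y_k,\qquad z(k)=-4y_k,\qquad\hat z(k)=0.4/\sqrt\rho.$$

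Then (7) and (10) hold, and (8) and (9) hold with equality. Yet $f(s(k))=0.01$ for all $k$, and $s(k)$ does not converge.

This sequence is not a run of the protocol, because $\hat\alpha$ changes at every step while $e\ne0$. It shows that a proof of Theorem 1 must use more than the trigger inequalities and the update rule. Step 2 supplies what is missing, using only (11).

## VII. CONCLUSION

We proved the broadcasting theorem of Meng and Chen for its full range of step lengths. A completed square shows that the objective falls by at least the total link surplus. At each step, a source state is either bounded in terms of that surplus or contracted by a fixed factor. Summing these two facts gives convergence, and combining them gives a linear rate for fixed barrier parameters.
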